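# Online Distributed Sensor Selection in Multi-Hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-hop sensor network, a reading is useful only if relays carry it to the base station, and sensors that share a route share its cost. We study how such a network can learn which sensors and relays to activate when its utility is monotone submodular, unknown, and chosen by an adversary in each round. For routing trees of depth $h$, with a budget on the expected communication cost, we determine the best possible approximation ratio. It is $p_h$, where $p_0=1$ and $p_h=1-e^{-p_{h-1}}$. A simple distributed protocol attains this ratio on $n$ sensors with regret $\sqrt{8Tn\ln n}$ after $T$ rounds, whatever the depth, budget and link costs. Any larger constant is NP-hard to attain, and takes superpolynomially many rounds to learn even with unlimited computation. For arbitrary undirected networks with a budget of $k$ hops, we give a polynomial-time distributed no-regret protocol with ratio $\Omega(1/\log^{1+\varepsilon}k)$. The exponent of the logarithm cannot be reduced below one.

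## 1 Introduction

A sensor network with limited energy must keep deciding which readings are worth transmitting. Golovin, Faulkner and Krause [15] showed that it can learn these decisions online, without a model and without a central optimizer. Their Distributed Online Greedy algorithm (DOG) earns a $1-1/e$ fraction of the utility of the best $k$ sensors, up to regret $O(k\sqrt{Tn\log n})$. It assumes that every sensor is one hop from its audience, and they left multi-hop and general topologies open.

Multiple hops change the optimization problem as well as the protocol. A relay may observe nothing of interest and still be indispensable. Its worth depends on what the sensors behind it have learned, and they learn only when it is active. Even for a known utility, the problem contains budgeted group Steiner tree, for which logarithmic ratios in polynomial time were found only recently [4]. We know of no earlier result, online or offline, that identifies the optimal ratio at every depth.

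**A branching approach toward sensor selection.** DOG draws one sensor at a time using independent Poisson variables. We let each activated node call its children in the same way, which produces a branching process on the routing tree. Each relay keeps a commission on the value that its calls bring back. With the right commission, the nodes' earnings per activation certify an upper bound on the value of *every* subtree. The whole network then behaves like a single $n$-armed bandit. The resulting ratio is

$$p_0=1,\qquad p_h=1-e^{-p_{h-1}},$$

the probability that a critical Poisson branching process survives for $h$ generations. Thus $p_1\approx0.632$, $p_2\approx0.469$ and $p_3\approx0.374$. The quantity $1/(1-e^{-q})-1/q$ lies in $[1/2,1]$ and tends to $1/2$ as $q\to0$. Hence $1/(h+1)\le p_h\le 2/(h+2)$ and $p_h\sim2/h$.

**Learning the routes.** When no routing tree is given, the routes must be learned too. From the topology alone, we build a hierarchy of polynomial size that contains a good route for every submodular utility. The network learns within this hierarchy.

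**Our main contributions.**

- Branching EXP3, a distributed protocol for routing trees with ratio $p_h$ and regret $\sqrt{8Tn\ln n}$. It stores $O(1)$ numbers per link (Theorem 2).
- The same ratio offline, in time independent of the depth, and online for $h$-hop collection in any network (Corollaries 3 and 4).
- Computational and unconditional proofs that $p_h$ is optimal for every $h$ (Theorem 5).
- Portal Hedge, a polynomial-time distributed protocol for all undirected networks with a nearly optimal ratio (Theorem 7).

Proofs are in the appendices.

## 2 The Multi-Hop Sensor Selection Problem

The network consists of a base station $r$, a set $V$ of $n\ge2$ sensors, and links with positive costs. A link's cost is paid for each *exchange* across it, meaning a constant number of messages in each direction. A *rooted subtree* $O$ is a tree in the network that contains $r$. Its cost $c(O)$ counts each link once. We identify $O$ with its set of nodes.

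In round $t$ an adversary chooses a monotone submodular function $f_t:2^V\to[0,1]$ with $f_t(\emptyset)=0$. The choice may depend on earlier rounds, but not on the coins of round $t$. Utilities ignore $r$, and we write $f(A\mid S)=f(A\cup S)-f(S)$. The protocol selects a set $S_t$, connected to $r$ by the links that it uses, and earns $f_t(S_t)$. We make three assumptions.

1. Sensors are selected one after another, and each learns its marginal gain over those selected before it. There is no other feedback. This is the feedback model of DOG.
2. The data needed to compute that gain, such as the list of targets detected so far, travels in a token. As in [15], costs are charged per message, and arithmetic is exact.
3. The expected cost of each round is at most a budget $k$. Such a budget limits long-run energy use, and is also the convention of [25].

The *$\alpha$-regret* of a protocol is

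$$\max_{O:\,c(O)\le k}\ \mathbb E\Big[\alpha\sum_{t=1}^T f_t(O)-\sum_{t=1}^T f_t(S_t)\Big],$$

where $O$ ranges over rooted subtrees. We call it *polynomial* if it is at most $\mathrm{poly}(n,k)\,T^{1-\zeta}$ for a constant $\zeta>0$.

## 3 Distributed Algorithm for Routing Trees

In this section the network is a tree of depth $h$ rooted at $r$. Let $c_u$ be the cost of the link from $u$ to its parent. The *level* of a node is $h$ minus its depth. A chain of pure relays may be treated as one link.

### 3.1 Distributed Selection of a Subtree

**A naive scheme.** One could reduce the tree to a star by charging each sensor for its whole route. Consider a link of cost $k/2$ that leads to $k/2$ equally useful sensors, each on a link of cost one. The budget pays for all of them, but the reduction can afford fewer than two. A good protocol must share the cost of a route, so it must also decide how much of the value belongs to the route.

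**Branching with commissions.** Give each sensor an *intensity* $x_u>0$, and set $x_r=1$. A round starts with $S=\emptyset$ and the call Visit$(r,1)$. The second argument is the fraction of the gain that remains to be shared out.

> **The Poisson Branching Protocol: Visit$(u,a)$**
>
> 1. Credit $a\,f(u\mid S)$ to $u$, and add $u$ to $S$.
> 2. For each child $w$, draw an independent Poisson process of rate $x_w/x_u$ on $[0,1]$.
> 3. For each point $(w,\tau)$, in increasing order of $\tau$:
>    - Set $\varphi=e^{-p_{j-1}(1-\tau)}$, where $j$ is the level of $u$.
>    - Call Visit$(w,a\varphi)$, and let $D$ be the value returned.
>    - Credit $a(1-\varphi)D$ to $u$.
> 4. Return the increase of $f(S)$ during this visit.

A node may be visited several times, and each visit to $u$ costs $c_u$. Let $s_u$ be the total credit of $u$ in the round.

**Proposition 1.** *Fix any intensities and any monotone submodular $f$ with $f(\emptyset)=0$. Node $u$ is visited $x_u$ times in expectation. The credits, including that of $r$, are nonnegative and sum to $f(S)$. Every rooted subtree $O$ satisfies*

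$$\sum_{u\in O}\frac{\mathbb E[s_u]}{x_u}\ \ge\ p_h\,f(O).\tag{1}$$

Inequality (1) holds however badly the intensities are chosen. If the network earns much less than $p_hf(O)$, then some node of $O$ has a high credit per visit relative to its cost. Raising the intensities of such nodes is a bandit problem.

### 3.2 The Branching EXP3 Algorithm

We use EXP3 [2] to divide the budget among the links.

> **Branching EXP3$(\gamma)$**
>
> Initialize $w_u=1$ for all $u\in V$. In each round:
>
> 1. With $Z=\sum_uw_u$, set $\pi_u=(1-\gamma)w_u/Z+\gamma/n$ and $x_u=k\pi_u/c_u$.
> 2. Run Visit$(r,1)$.
> 3. For each visited sensor, set $w_u\leftarrow w_u\exp\big(\gamma s_u/(n\pi_u)\big)$.

**Implementation.** The base station stores $Z$, and the token carries it. Intensities are computed only when needed. If a node can reach its children with one local broadcast, each child stores its own weight, draws its own Poisson process, and reports any points. For $h=1$ this is the broadcast model of [15]. Otherwise $w_u$ is stored at the parent of $u$.

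Step 3 needs no further exchanges. Each visit applies its part of the update to a pending copy of the weight. The replies carry the sum of the weight increments back to $r$. Pending weights take effect when their holder first hears a later round number. Thus every round uses the exact normalizer, and only $O(1)$ numbers per link persist between rounds.

**Theorem 2.** *Branching EXP3 has expected cost $k$ in each round. For $0<\gamma\le1/2$ and every rooted subtree $O$,*

$$\mathbb E\sum_{t}f_t(S_t)\ \ge\ (1-2\gamma)\,p_h\min\Big\{1,\frac{k}{c(O)}\Big\}\ \mathbb E\sum_tf_t(O)-\frac{n\ln n}{\gamma}.$$

*With $\gamma=\min\{1/2,\sqrt{n\ln n/(2T)}\}$, its $p_h$-regret is at most $\sqrt{8Tn\ln n}$.*

On a star with unit costs, this removes the factor $k$ from the regret bound of DOG, although DOG enforces its limit of $k$ sensors in every round.

**Corollary 3.** *Given a routing tree and a value oracle for $f$, one can sample a rooted subtree of expected cost at most $k$ and expected value at least $(1-\varepsilon)p_h\max_{c(O)\le k}f(O)$. The expected time is $\mathrm{poly}(n,1/\varepsilon)$, for a polynomial that does not depend on $h$.*

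**Corollary 4.** *Consider any network, and let $N=O(n^h)$ be the number of simple paths from $r$ with between $1$ and $h$ links. There is a distributed protocol whose $p_h$-regret against all rooted subtrees of depth at most $h$ and cost at most $k$ is $O(\sqrt{TN\log 2N})$.*

### 3.3 Optimality of the Ratio

The following bounds apply even to centralized algorithms. All costs and budgets in the hard instances are polynomially bounded integers.

**Theorem 5.** *Fix $h\ge1$ and $0<\varepsilon\le1-p_h$.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time protocol has polynomial $(p_h+\varepsilon)$-regret on trees of depth $h$. This holds even if every $f_t$ is the same explicitly given coverage function.*

*(b) There are arbitrarily large trees of depth $h$ on which every protocol, whatever its running time, has worst-case $(p_h+\varepsilon)$-regret at least $\varepsilon T/2$ for every $T\le\exp(\Omega(n^{1/h}))$.*

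*(c) There is an absolute constant $C$ such that no protocol has polynomial $(C\log\log k/\log k)$-regret on all trees with unit costs and unrestricted depth.*

Parts (a) and (b) use costs that vary with the level. They do not assert that $p_h$ is optimal when the depth is fixed and all costs are equal.

## 4 The General Network Model

We now take an arbitrary connected undirected network with unit costs, an integer budget $2\le k\le n$, and no limit on depth. Corollary 4 would need too many paths. Instead, the token follows a closed walk, which is planned from coarse scales to fine ones. Let $\mathrm{dist}$ denote hop distance, and let $\mathrm{vol}(u,\rho)$ be the number of nodes within distance $\rho$ of $u$.

### 4.1 Portals and Plans

Let $L=4k$, and fix an integer $2\le b<L$. Define

$$H=\lceil\log_bL\rceil\ge2,\qquad \rho_j=b^j/H,\qquad J=\lceil\log_b(12bH)\rceil,\qquad M=(n+1)^{8J}.$$

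Set $\sigma_j=4\rho_j$ for $j<H$ and $\sigma_H=2L$. In all cases $\sigma_j\le2b^j$.

**Portals.** For each $0\le j<H$, scan the nodes in nonincreasing order of $\mathrm{vol}(\cdot,\rho_j)$. Keep a node as a *level-$j$ portal* if its ball of radius $\rho_j$ is disjoint from the balls of the nodes already kept. Every node $v$ then has a portal $\psi_j(v)$ with

$$\mathrm{dist}(v,\psi_j(v))\le2\rho_j,\qquad \mathrm{vol}(\psi_j(v),\rho_j)\ge \mathrm{vol}(v,\rho_j).\tag{2}$$

Since $\rho_0<1$, we may take $\psi_0(v)=v$. Give a level-$j$ portal $z$ the weight

$$\theta_j(z)=\mathrm{vol}(z,\rho_j)\,/\,\mathrm{vol}(z,11b^{j+1}).$$

**Blocks.** The *level-$j$ intervals* are the sets $[ib^j,(i+1)b^j]\cap[0,L]$ of positive length, for integers $i$. Intervals of different levels are regarded as different. A *block* has a level, an interval of that level, an ordered pair of end nodes, and a mass. The root block has level $H$, interval $[0,L]$, ends $(r,r)$ and mass $1$.

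Consider a block of level $j\ge1$ with ends $(u,v)$ and mass $\mu$. Its interval splits into level-$(j-1)$ intervals $I_1,\dots,I_{b'}$, where $b'\le b$. A *route* is a sequence $z_0,\dots,z_{b'}$ of level-$(j-1)$ portals such that

$$\mathrm{dist}(u,z_0)\le\sigma_j,\qquad \mathrm{dist}(z_{i-1},z_i)\le|I_i|+\sigma_{j-1},\qquad \mathrm{dist}(z_{b'},v)\le\sigma_j.$$

The block is *open* if it has a route and $\mu\ge1/M$. In that case, each triple $(I_i,z_{i-1},z_i)$ that occurs in some route defines a child block, of mass $\mu\,\theta_{j-1}(z_{i-1})\theta_{j-1}(z_i)$. Children of different blocks are distinct. All other blocks, including those of level $0$, are *closed*.

**Plans.** A *plan* $P$ contains the root block and, for each open block in it, the children along one route. The walk of a closed block is a shortest path between its ends. The walk of an open block goes from $u$ to $z_0$, follows the walks of the children, and goes from $z_{b'}$ to $v$. Each level-$0$ block selects its first end. Let $S(P)$ be the selected set.

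**Proposition 6.** *There are $n^{O(J)}$ blocks, and the walk of every plan has length at most $84k$. For every monotone submodular $F$ with $F(\emptyset)=0$ and every rooted subtree $O$ with at most $k$ links, some plan $Q$ has $F(S(Q))\ge F(O)/2$.*

The blocks do not depend on $F$, so they can be built once, before learning starts.

### 4.2 The Portal Hedge Algorithm

Each block $\beta$ other than the root keeps a cumulative loss estimate $\lambda_\beta$, initially zero. Sums over the blocks of a plan will omit the root.

Let $X_\beta$ be the set selected before the walk of $\beta$ begins. Let $X^+_\beta$ be $X_\beta$ together with the first end of $\beta$ if $\beta$ has level $0$, and $X_\beta$ otherwise. Write $\hat\beta$ for the parent of $\beta$. If $\beta$ is open, set $\kappa_\beta=1$. If it is closed, let $\kappa_\beta$ be the number of intervals at or below its own in the hierarchy of intervals.

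> **Portal Hedge$(\eta)$**
>
> In each round, stay idle with probability $83/84$. Otherwise:
>
> 1. Draw a plan $P$ with probability proportional to $\exp(-\eta\sum_{\beta\in P}\lambda_\beta)$, and follow its walk.
> 2. For each $\beta\in P$, set $g_\beta=f_t(X_\beta^+)-f_t(X_{\hat\beta})$.
> 3. For each $\beta\in P$, add $(\kappa_\beta-g_\beta)/x_\beta$ to $\lambda_\beta$, where $x_\beta$ is the probability that Step 1 includes $\beta$.

**Theorem 7.** *Portal Hedge has expected cost at most $k$ per round and $\frac1{168bH}$-regret $n^{O(J)}\sqrt T$, for a suitable $\eta$. It has a distributed implementation with $n^{O(J)}$ memory and time per round, in which only nodes on the walk communicate and each message carries $O(bH)$ control words.*

*In particular, for $0<\varepsilon\le1$ it attains ratio $\Omega(1/\log^{1+\varepsilon}k)$ with regret $n^{O(1/\varepsilon)}\sqrt T$ and time $n^{O(1/\varepsilon)}$ per round.*

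By Theorem 5(c), the ratio cannot be improved to $1/\log^{1-\varepsilon}k$.

## 5 Related Work

**Online sensor selection.** DOG [15] distributes the online greedy algorithm of Streeter and Golovin [25]. We take from it the Poisson sampling and the idea of passing the normalizer only to nodes that communicate. Recent distributed algorithms [8, 27] let agents coordinate over a network, but there each agent chooses its own action and the routes are not the budgeted resource. Nikolaou and Terzi [22] reduce a cardinality-constrained problem to EXP3. Reductions from submodular to linear regret are studied in general in [23].

**Submodular optimization with connection costs.** Krause et al. [19] studied offline placement with communication costs under a locality assumption. For general utilities, recursive greedy algorithms [6, 7, 14] take time exponential in their recursion depth. Belgi and Nutov [4], building on work of Hajiaghayi and Yun, obtain a polynomial-time logarithmic approximation for submodular orienteering under a hard budget. They also report a nearly tight group Steiner tree algorithm of Chen and Zhu. The offline ratio of [4] is better than that of Theorem 7, but its search depends on a known objective and gives no regret bound. The constant $p_2$ arises when one greedy algorithm is nested in another, as in adaptive seeding [3].

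**Techniques.** Sampling a child at rate $x_w/x_u$ is the Poisson form of Garg–Konjevod–Ravi rounding [13]. At depth one, our argument combines the Poisson clocks of [5] with the exponential weighting of Filmus and Ward [12].

The closest work is that of Rohwedder and Zenklusen [24]. They derive linear upper bounds on a submodular function from conditioned samples of a recursive rounding, and obtain an offline $O(n^\varepsilon)$-approximation in polynomial time. Lemma 9 adapts their argument. Inequality (1) is a bound of the same kind, with an optimal constant and with coefficients estimated from the set that is played.

Portals come from [1], telescoping volume ratios from [10], and exponential weights over paths with partial feedback from [16]. Our lower bounds draw on the recursive instances of [17], the multilevel composition of coverage instances in [20], and symmetry-gap constructions [26].

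## 6 Conclusions

The constant $1-1/e$ of single-hop sensor selection is the term $p_1$ of a sequence that gives the optimal ratio at every depth. On a routing tree, a distributed learner attains this ratio with the regret of one multiarmed bandit. On general undirected networks, distributed learning comes within a factor $O(\log^\varepsilon k)$ of the best possible ratio, for every $\varepsilon>0$.

Our budgets hold in expectation, and we have not determined the optimal ratio under a hard budget in each round. The polynomial in Theorem 7 has a large degree. It remains open whether ratio $\Omega(1/\log k)$ can be attained online in polynomial time on every network.

## Appendix A: Results for Routing Trees

**Proof of Proposition 1.** Each visit to $u$ makes $x_w/x_u$ calls to its child $w$ in expectation. Induction from the root gives the expected numbers of visits. Induction from the leaves shows that Visit$(u,a)$ hands out nonnegative credits whose sum is $a$ times the value it returns.

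For (1), we prove the following claim by induction on $j$.

*Let $u$ have level $j$, and let $g$ be monotone submodular with $g(\emptyset)=0$. Run Visit$(u,1)$ with objective $g$, starting from the empty set. For every subtree $O_u$ whose top node is $u$,*

$$\sum_{v\in O_u}\frac{x_u}{x_v}\,\mathbb E[s_v]\ge p_j\,g(O_u).\tag{3}$$

For $j=0$, both sides equal $g(\{u\})$. For $j\ge1$, put $q=p_{j-1}$ and $\varphi(\tau)=e^{-q(1-\tau)}$. Then

$$\int_\tau^1q\varphi=1-\varphi(\tau),\qquad\int_0^1q\varphi=p_j.$$

Let $R(\tau)$ consist of $u$ and everything selected by calls made before time $\tau$. Suppose the calls occur at times $\tau_i$ and return $D_i$. Then $g(R(\tau))=g(\{u\})+\sum_{\tau_i<\tau}D_i$. Since $p_j\le1$,

$$s_u=g(\{u\})+\sum_i(1-\varphi(\tau_i))D_i\ \ge\ \int_0^1q\varphi(\tau)\,g(R(\tau))\,d\tau.\tag{4}$$

Now take a child $w\in O_u$, and let $O_w$ be the part of $O_u$ at or below $w$. For $v\in O_w$, let $e_v(R)$ be the expected credit of $v$ in Visit$(w,1)$ with objective $g(\cdot\mid R)$. Given the earlier calls, a call to $w$ at time $\tau$ gives $v$ the expected credit $\varphi(\tau)e_v(R(\tau))$.

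Attach to each Poisson point an independent seed for its call. The set $R(\tau)$ depends only on points before $\tau$, so inserting a point at $\tau$ does not change it. The Mecke formula [21, Theorem 4.1] says that the expected sum over the points of a Poisson process is the integral, against its intensity, of the expected contribution of an inserted point. Hence

$$\mathbb E[s_v]=\frac{x_w}{x_u}\int_0^1\varphi(\tau)\,\mathbb E[e_v(R(\tau))]\,d\tau.$$

Multiply by $x_u/x_v$, sum over $v\in O_w$, and apply the induction hypothesis to $g(\cdot\mid R(\tau))$. This gives

$$\sum_{v\in O_w}\frac{x_u}{x_v}\,\mathbb E[s_v]\ \ge\ \int_0^1q\varphi(\tau)\,\mathbb E\big[g(O_w\mid R(\tau))\big]\,d\tau.\tag{5}$$

Because $u\in R(\tau)$, monotonicity and submodularity give

$$g(R(\tau))+\sum_w g(O_w\mid R(\tau))\ge g(O_u),$$

where $w$ ranges over the children of $u$ in $O_u$. Adding the expectation of (4) to the inequalities (5) proves (3). The case $u=r$ is (1). ∎

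**Proof of Theorem 2.** The expected cost of a round is $\sum_uc_ux_u=k\sum_u\pi_u=k$.

We follow the potential argument of [2]. Put $\eta=\gamma/n$ and $y_{t,u}=s_{t,u}/\pi_{t,u}$. Since $s_{t,u}\le1$, we have $\eta y_{t,u}\le1$ and $\pi_{t,u}y_{t,u}^2\le y_{t,u}$. Using $e^z\le1+z+z^2$ on $[0,1]$ and $w_u/Z\le\pi_u/(1-\gamma)$, we get

$$\ln\frac{Z_{t+1}}{Z_t}\le\frac{\eta}{1-\gamma}\sum_{u\in V}(s_{t,u}+\eta y_{t,u}).$$

Also, $\ln(Z_{T+1}/Z_1)\ge\eta\sum_ty_{t,v}-\ln n$ for every sensor $v$. Let

$$G=\max_{v\in V}\mathbb E\sum_ty_{t,v},\qquad A=\mathbb E\sum_t\sum_{u\in V}s_{t,u},\qquad A_r=\mathbb E\sum_ts_{t,r}.$$

Summing over rounds and taking expectations gives $(1-\gamma)(G-\eta^{-1}\ln n)\le A+\gamma G$. Therefore

$$(1-2\gamma)G\le A+\frac{n\ln n}{\gamma}.\tag{6}$$

Apply (1) in each round, conditionally on the past and on $f_t$. Since $s_{t,v}/x_{t,v}=(c_v/k)\,y_{t,v}$,

$$p_h\,\mathbb E\sum_tf_t(O)\le A_r+\frac{c(O)}kG\le\max\Big\{1,\frac{c(O)}k\Big\}(A_r+G).$$

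Combining this with (6) and $A_r+A=\mathbb E\sum_tf_t(S_t)$ proves the stated inequality.

The $p_h$-regret is thus at most $2\gamma T+n\ln n/\gamma$. For the stated $\gamma$, this equals $\sqrt{8Tn\ln n}$ when $T\ge2n\ln n$. For smaller $T$, the trivial bound $T$ suffices. ∎

**Proof of Corollary 3.** Let OPT be the optimum. Delete all nodes whose path from $r$ costs more than $k$. Then $f(V)\le n\cdot\mathrm{OPT}$, and we may assume $f(V)>0$. Add $\varepsilon k/(4n)$ to every link cost. The optimal subtree now costs at most $(1+\varepsilon/4)k$, and a round makes at most $4n/\varepsilon$ visits to sensors in expectation.

Run Branching EXP3 on $f/f(V)$ with $\gamma=\varepsilon/8$, and output the subtree of a uniformly random round. By Theorem 2, its expected value is at least

$$\Big((1-\varepsilon/2)\,p_h-\frac{8n^2\ln n}{\varepsilon T}\Big)\mathrm{OPT}.$$

Since $p_h\ge1/(n+1)$, it suffices to take $T=\lceil16n^2(n+1)\ln n/\varepsilon^2\rceil$. ∎

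**Proof of Corollary 4.** The paths form a tree under extension. Give each path the cost of its last link, and let its last node simulate it. The value of a set of paths is the value of their last nodes, which is again monotone submodular. Every rooted subtree of depth at most $h$ lifts to this tree with the same cost and value. Apply Theorem 2. ∎

## Appendix B: Lower Bounds

Let $m\ge d$ and $1/\delta\ge 3$ be positive integers. The network is the complete $m$-ary tree of depth $h$. Sums over $w$ range over the children of $u$.

**Lemma 8.** *There are positive integer link costs and a budget $k\in[d^h,3hd^h/\delta]$ with the following properties.*

*(i) Every complete $d$-ary rooted subtree of depth $h$ costs $k$.*

*(ii) Let $f_u$ be $[0,1]$-valued functions of rooted subtrees, one for each node, with $f_u(R)=0$ whenever $u\notin R$. Suppose that at every internal node*

$$f_u(R)\le1-\exp\Big(-\frac1d\sum_wf_w(R)\Big)+\delta.\tag{7}$$

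*Then every random rooted subtree $R$ of expected cost at most $k$ has $\mathbb Ef_r(R)\le p_h+(2h+1)\delta$.*

*Proof.* The tangent to $1-e^{-z}$ at $z=p_{j-1}$ gives

$$1-e^{-z}\le a_j+(1-p_j)z,\qquad\text{where } a_j=p_j-(1-p_j)p_{j-1}\in[0,1].$$

Put $a_0=1$ and $\Pi_j=\prod_{i=j+1}^h(1-p_i)$. Unrolling $p_j=a_j+(1-p_j)p_{j-1}$ gives $\sum_{j=0}^ha_j\Pi_j=p_h$.

Let $R_j$ be the set of level-$j$ nodes of $R$. Applying (7) and the tangent bound at the internal nodes of $R$ gives

$$f_r(R)\le\sum_{j=0}^h(a_j+\delta)\,\Pi_j\,\frac{|R_j|}{d^{h-j}}.$$

For $j<h$, let $K_j=\lceil(a_j+\delta)\Pi_j/\delta\rceil\in[1,3/\delta]$. Give the link above each level-$j$ node the cost $K_jd^j$, and set $k=d^h\sum_{j<h}K_j$. Property (i) is immediate. Moreover, $f_r(R)\le a_h+\delta+\delta\,c(R)/d^h$, so

$$\mathbb Ef_r(R)\le a_h+\delta+\delta\sum_{j<h}K_j\le p_h+(2h+1)\delta.\qquad∎$$

**Proof of Theorem 5(a).** We use Feige's theorem [11] in the form given in [9]. For every $\delta>0$, given subsets $A_1,\dots,A_m$ of a set $U$ and an integer $d\le m$, it is NP-hard to distinguish two cases:

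- *Yes:* some $d$ of the sets cover $U$.
- *No:* for every $i$, any $i$ of the sets cover at most a fraction $1-e^{-i/d}+\delta$ of $U$.

The statement in [9] covers $i/d$ up to any fixed constant. For $i/d\ge\ln(1/\delta)$ the condition is trivial.

Index the children of each node by $1,\dots,m$. Let the leaf $(i_1,\dots,i_h)$ cover $A_{i_1}\times\dots\times A_{i_h}$, and let $f$ be the covered fraction of $U^h$. For fixed $h$, this instance has polynomial size. In the Yes case, a complete $d$-ary subtree has value $1$.

Consider the No case. For a level-$j$ node $u$, let $f_u(R)$ be the fraction of $U^j$ covered, in the last $j$ coordinates, by the leaves of $R$ at or below $u$. For a leaf, this is the indicator of $u\in R$. If the $i$th child of $u$ covers $C_i\subseteq U^{j-1}$, then $u$ covers $\bigcup_iA_i\times C_i$. For uniform $y\in U^{j-1}$, let $\nu(y)=|\{i:y\in C_i\}|$. By Jensen's inequality,

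$$f_u(R)\le\mathbb E_y\big[1-e^{-\nu(y)/d}\big]+\delta\le1-e^{-\mathbb E\nu/d}+\delta.$$

Since $\mathbb E\nu=\sum_wf_w(R)$, condition (7) holds.

Choose $\delta$ with $(2h+1)\delta\le\varepsilon/4$, and present $f$ in every round. In the No case, the expected average reward is at most $p_h+\varepsilon/4$ by Lemma 8. In the Yes case, polynomial regret makes it at least $p_h+\varepsilon/2$ after polynomially many rounds. Independent repetitions distinguish the cases with bounded error. ∎

**Proof of Theorem 5(b) and (c).** Take $m=6d/\delta^2$. Independently at each internal node $u$, choose a uniformly random set $W_u$ of $d$ children. Define

$$\phi(y)=\begin{cases}e^{-y}&0\le y\le\delta,\\ e^{-\delta}(1+\delta-y)&\delta\le y\le1.\end{cases}$$

At a leaf, let $f_u(S)=f^\circ_u(S)=\mathbf 1[u\in S]$. At an internal node, put $y=\frac1d\sum_{w\in W_u}f_w(S)$ and $z=\frac1d\sum_{w\notin W_u}f_w(S)$, and let

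$$f_u(S)=\min\{1-\delta,\ 1-e^{-z}\phi(y)\},\qquad f_u^\circ(S)=\min\Big\{1-\delta,\ 1-e^{-\sum_wf^\circ_w(S)/d}\Big\}.$$

Write $f=f_r$ and $f^\circ=f_r^\circ$. The function $f^\circ$ does not depend on the random sets.

*Submodularity.* Both partial derivatives of $1-e^{-z}\phi(y)$ are nonnegative and nonincreasing in both variables. By induction, $y$ and $z$ are monotone submodular in $S$. Adding a leaf changes at most one of them. As $S$ grows, this change becomes smaller and is applied at a larger point. Hence $1-e^{-z}\phi(y)$ is monotone submodular, and so is its truncation. The same argument applies to $f^\circ$. Both functions vanish on the empty set.

*The planted subtree.* Following the sets $W_u$ from the root gives a complete $d$-ary subtree $O$. At its nodes $z=0$, and $\min\{1-\delta,1-\phi(y)\}\ge y-\delta$. Thus $f(O)\ge1-h\delta$.

*Indistinguishability.* Fix $S$. At an internal node $u$, let

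$$\Sigma_u=\frac1d\sum_wf_w^\circ(S),\qquad Y_u=\sum_{w\in W_u}f^\circ_w(S).$$

Call $u$ *bad* if $\Sigma_u\le1/\delta$ and $Y_u>\delta d$. If $\Sigma_u\le1/\delta$, then $\mathbb EY_u=d^2\Sigma_u/m\le\delta d/6$. The Chernoff bound $\Pr[Y\ge a]\le2^{-a}$, for $a\ge6\,\mathbb EY$, holds for sums of $[0,1]$ values sampled without replacement [18]. So the probability that some node is bad is at most $n2^{-\delta d}$.

Suppose no node is bad. We show $f_u(S)=f_u^\circ(S)$ by induction from the leaves. If $\Sigma_u\le1/\delta$, then $y\le\delta$ and the two formulas coincide. Otherwise $z\ge1/\delta-1\ge\ln(1/\delta)$, and both values are $1-\delta$.

*The regret.* Fix the protocol's coins and run it on $f^\circ$. In $T$ rounds it sees the values of at most $nT$ nonempty sets, including the sets it plays. If $f$ agrees with $f^\circ$ on all of them, the run on $f$ is identical. For $T\le\delta2^{\delta d}/n^2$, this fails with probability at most $\delta$.

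The functions $f_u^\circ$ satisfy (7), so Lemma 8 bounds the reward on $f^\circ$. Averaging over the coins, we find a fixed choice of the sets $W_u$ for which the expected average reward on $f$ is at most

$$p_h+(2h+2)\delta.\tag{8}$$

For (b), choose $\delta$ with $(3h+2)\delta\le\varepsilon/2$. The regret per round is at least

$$(p_h+\varepsilon)(1-h\delta)-p_h-(2h+2)\delta\ge\varepsilon/2.$$

As $d$ grows, $d=\Theta(n^{1/h})$, which gives the stated range of $T$.

For (c), let $h\ge2$ grow, with $\delta=h^{-2}$ and $d=h^5$. Replace each link of cost $c$ by a path of $c$ unit links, whose new nodes have no value. Both $k$ and the number of nodes are $h^{\Theta(h)}$. Bound (8) is at most $5/h$, while $f(O)\ge1/2$. The $(12/h)$-regret is therefore at least $T/h$ for every $T\le2^{h^3-O(h\log h)}$. This range is superpolynomial, and $h=\Theta(\log k/\log\log k)$. ∎

## Appendix C: Results in the General Network Model

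For $j<H$ there are at most $2L/b^j$ intervals of level $j$. In this appendix, $m\le4L$ denotes the total number of intervals of level below $H$.

**Proof of Proposition 6.**

*Size.* Consider an open block of level $j$ with first end $u$. Every portal $z$ on one of its routes lies within distance $\sigma_j+b^j+b\sigma_{j-1}\le5b^j$ of $u$. The balls of radius $\rho_{j-1}$ around these portals are disjoint. They lie in the ball of radius $6b^j$ around $u$, which lies in the ball of radius $11b^j$ around each $z$. Hence $\sum_z\theta_{j-1}(z)\le1$.

It follows by induction that the blocks with any given interval have total mass at most $1$. At most $M$ of them are open. Each open block has at most $b(n+1)^2$ children, so the number of blocks is

$$N\le1+(m+1)Mb(n+1)^2=n^{O(J)}.$$

*Length.* A closed block of level $j$ with interval $I$ contributes at most $|I|+\sigma_j$ to the walk. The intervals of the closed blocks in a plan partition $[0,L]$. An open block adds at most $2\sigma_j$ to the walks of its children. The total length is at most

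$$L+2\sigma_H+\sum_{j<H}\frac{2L}{b^j}\cdot2\sigma_j=21L=84k.$$

*Value.* Assume $F(O)>0$. Order the nodes of $O$, and let $\Delta(o)$ be the marginal value of $o$ over its predecessors. Then $\sum_o\Delta(o)=F(O)$. By submodularity, $F(S)\ge\sum_{o\in S}\Delta(o)$ for every $S\subseteq O$.

A tour around $O$ is a cyclic sequence of at most $2k$ nodes. At one occurrence of each $o$, insert $\lfloor2k\Delta(o)/F(O)\rfloor$ repetitions, and divide the weight $\Delta(o)$ equally among this occurrence and its repetitions. Pad with weightless repetitions to length $L$. Consecutive entries are at distance at most one, and every entry has weight at most $F(O)/(2k)$.

Rotate the sequence uniformly at random, and call the result $\omega_0,\dots,\omega_L=\omega_0$. To each interval $[a,a']$ of level $j<H$, assign the ends $(\psi_j(\omega_a),\psi_j(\omega_{a'}))$. By (2), these choices form valid routes:

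- Consecutive level-$j$ portals are within distance $a'-a+4\rho_j$.
- The level-$j$ and level-$(j-1)$ portals of one node are within distance $4\rho_j$.
- Each level-$(H-1)$ portal used is within distance $k+2\rho_{H-1}\le2L$ of $r$.

Following these routes down to closed blocks gives a plan $Q$. A block of $Q$ of positive level is closed only if its mass is below $1/M$.

Since $11b^{j+1}+2\rho_j\le12b^{j+1}\le\rho_{j+J}$, property (2) gives

$$\theta_j(\psi_j(v))\ge \mathrm{vol}(v,\rho_j)/\mathrm{vol}(v,\rho_{j+J}).$$

Taking logarithms and telescoping, we obtain for every node $v$

$$\sum_{j<H}\ln\frac1{\theta_j(\psi_j(v))}\le J\ln(n+1).\tag{9}$$

Fix $0\le i<L$. Let $\Lambda_i$ be the sum of $\ln(1/\theta_j(\psi_j(\omega_a)))$ over all $j<H$ and both endpoints $a$ of the level-$j$ interval containing $[i,i+1]$. Each $\omega_a$ is a uniformly random entry of the sequence, so (9) gives $\mathbb E\Lambda_i\le2J\ln(n+1)$. All terms are nonnegative, so Markov's inequality gives $\Pr[\Lambda_i>\ln M]\le1/4$.

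If $\Lambda_i\le\ln M$, all blocks above $[i,i+1]$ are open, and $Q$ selects $\omega_i$. For some rotation, therefore, at most $L/4=k$ entries are missed. Their total weight is at most $F(O)/2$. ∎

**Implementation.** Put $Z_\beta=e^{-\eta\lambda_\beta}$ for a closed block. For an open block, put

$$Z_\beta=e^{-\eta\lambda_\beta}\sum_{\text{routes}}\ \prod_{\beta'\text{ on the route}}Z_{\beta'},$$

with $\lambda=0$ at the root. To carry out Step 1, each open block that is reached draws a route with probability proportional to its product, using fresh coins. Routes are paths in a layered graph of polynomial size. Dynamic programming therefore gives the sum, a sample, and the probability that each child is used. Multiplying these probabilities down the hierarchy gives $x_\beta$.

The first end of $\beta$ stores $\lambda_\beta$ and the values $Z_{\beta'}$ of its children, and draws the route when the token arrives. The token carries the running utility. For each current block it also carries the route, $x_\beta$ and $f_t(X_\beta)$. Thus the first end can compute $g_\beta$ and update $\lambda_\beta$.

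The token then retraces the walk. On returning to the first end of a block, it delivers the new values of the children that were used, and collects the new $Z_\beta$. No other values change. Each step of the walk needs one exchange, and the token holds $O(b)$ words per level.

**Lemma 9.** *Fix the estimates $\lambda$ and the utility $f$. Let $P$ be the random plan of Step 1, and put $\ell_\beta=\mathbb E[g_\beta\mid\beta\in P]$. For every plan $Q$,*

$$f(S(Q))\le\sum_{\beta\in Q}\ell_\beta.$$

*Moreover, $\sum_{\beta\in P}g_\beta\le bH\,f(S(P))$ for every outcome of $P$.*

*Proof.* For $\beta\in Q$, let $A_\beta$ be the set that $Q$ selects within $\beta$, and put $\Psi_\beta=\mathbb E[f(A_\beta\mid X_\beta)\mid\beta\in P]$. At the root, $\Psi=f(S(Q))$.

Let $\beta'\in Q$ be a child of $\beta$. Given $\beta\in P$, the route of $\beta$ is independent of $X_\beta$. So $X_\beta$ has the same law given $\beta'\in P$ as given $\beta\in P$. Summing over the children of $\beta$ in $Q$, subadditivity gives the first inequality below, and $X_\beta\subseteq X_{\beta'}$ gives the second:

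$$\Psi_\beta\le\sum_{\beta'}\mathbb E\big[f(A_{\beta'}\mid X_\beta)\,\big|\,\beta'\in P\big]\le\sum_{\beta'}\Big(\mathbb E\big[f(X_{\beta'})-f(X_\beta)\,\big|\,\beta'\in P\big]+\Psi_{\beta'}\Big).$$

The last summand equals $\ell_{\beta'}+\Psi_{\beta'}$ if $\beta'$ is open, and $\ell_{\beta'}$ if it is closed. Unrolling from the root proves the first claim.

For the second, $g_\beta$ is at most the utility gained during the walk of $\hat\beta$. Each block has at most $b$ children in $P$. The gains of the blocks on one level sum to at most $f(S(P))$, and there are $H$ levels of parents. ∎

**Proof of Theorem 7.** The cost bound follows from Proposition 6 and the probability of staying idle. The implementation was described above.

In an active round, let $\hat l_{t,\beta}\ge0$ be the amount added to $\lambda_\beta$, which is zero if $\beta\notin P_t$. Its conditional mean is $\kappa_\beta-\ell_{t,\beta}$. For a plan $Q$, write $\hat l_t(Q)=\sum_{\beta\in Q}\hat l_{t,\beta}$. Every plan has $\sum_{\beta\in Q}\kappa_\beta=m$, and so has at most $m$ blocks besides the root.

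Let $\mathcal D_t$ be the distribution of Step 1. There are at most $2^N$ plans. Applying $e^{-z}\le1-z+z^2/2$ to the total weight of the plans gives, for every $Q$,

$$\sum_t\mathbb E_{P\sim\mathcal D_t}\hat l_t(P)-\sum_t\hat l_t(Q)\le\frac N\eta+\frac\eta2\sum_t\mathbb E_{P\sim\mathcal D_t}\hat l_t(P)^2,\tag{10}$$

where the sums range over active rounds. On the left,

$$\mathbb E_{P\sim\mathcal D_t}\hat l_t(P)=\sum_\beta x_{t,\beta}\hat l_{t,\beta}=m-\sum_{\beta\in P_t}g_{t,\beta}.$$

On the right, Cauchy–Schwarz gives $\mathbb E_{P\sim\mathcal D_t}\hat l_t(P)^2\le m\sum_\beta x_{t,\beta}\hat l_{t,\beta}^2$. The expectation of this bound is at most $m\sum_\beta\kappa_\beta^2\le m^3N$.

Set $\eta=(m^3T)^{-1/2}$, take expectations in (10), and apply both parts of Lemma 9. Each round is active with probability $1/84$, independently of $f_t$. We obtain

$$\frac1{84}\,\mathbb E\sum_{t=1}^Tf_t(S(Q))\le bH\ \mathbb E\sum_{t=1}^Tf_t(S_t)+2N\sqrt{m^3T}.$$

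The function $F=\mathbb E\sum_tf_t$ is monotone submodular. Choosing $Q$ by Proposition 6 gives the ratio $1/(168bH)$ with regret $n^{O(J)}\sqrt T$.

Finally, take $b=\max\{2,\lceil(\log_2k)^\varepsilon\rceil\}$. Then $H=O(\log k)$, $bH=O(\log^{1+\varepsilon}k)$ and $J=O(1/\varepsilon)$. ∎
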